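\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Playing against Hedge with a non-integer budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedge distributes a bet over $N$ options and multiplies the weight of an option by
$\beta^{\ell}$ after a penalty $\ell\in[0,1]$. Anagnostou and Lambrou studied its worst
performance when the penalties of a round add up to at most one, and described an adversary
that settles into a rotation. We ask how much of this description survives when the budget
of a round is a real number $B$, the parameter $\beta$ is fixed, and the game is long.
Their rotation formula extends to the upper bound $(1-\beta^{B/N})/(1-\beta)$ on the
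long-run loss per round. If $\beta$ is not a perfect power in $\mathbb Q(\beta)$, we prove
that this bound is tight exactly when $B/N$ is a fraction with denominator at most $N$.
The condition on $\beta$ cannot be dropped. For every $\beta\in(0,1)$, every $1<B<2$ and all
sufficiently large $N$, we determine the worst long-run loss exactly. It interpolates
linearly between the losses of two rotations, and unless $N/B$ is an integer, no eventually
periodic sequence of penalties attains it. We also show that neither the restriction on $N$
nor the restriction on $B$ can simply be removed.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The game model}
A player and an adversary meet for $T$ rounds over $N\ge2$ options. In round $t$ the player
splits a unit bet into fractions $p_1^t,\dots,p_N^t$, and the adversary announces penalties
$\ell_1^t,\dots,\ell_N^t$. The player loses
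\[
R_t=\sum_{i=1}^N p_i^t\ell_i^t .
\]
The adversary has a fixed budget $B$, with $0<B<N$, in every round:
\begin{equation}\label{eq:budget}
0\le \ell_i^t\le 1,\qquad \sum_{i=1}^N\ell_i^t\le B .
\end{equation}
We write $\mu=B/N$ for the budget per option. The case $B=1$ is the game of Anagnostou and
Lambrou \cite{AL}. If the options are routes and the penalties come from patrols, $B$ is the
patrol capacity in units of one fully covered route, and it need not be an integer.

\subsection{Hedge and the rotating adversary}
The player follows Hedge \cite{FS} with a fixed parameter $0<\beta<1$. Starting from
positive weights $w_i^0$ with sum one, the player uses
\begin{equation}\label{eq:hedge}
p_i^t=\frac{w_i^t}{\sum_j w_j^t},\qquad w_i^{t+1}=w_i^t\beta^{\ell_i^t}.
\end{equation}
Throughout the paper we put
\[
\eta=\ln(1/\beta),\qquad \lambda(x)=\frac{1-\beta^x}{1-\beta}.
\]
When $B=1$ the adversary can arrange the weights in a geometric progression and then pass
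the unit penalty from option to option. This costs the player $\lambda(1/N)$ in every round
\cite[Section 4.2]{AL}. For a general budget one might expect a rotation again, with a loss
of $\lambda(B/N)$ per round. In general both expectations are wrong.

\subsection{Overview of previous results}
Freund and Schapire \cite{FS} bound the loss of Hedge by following the sum of the weights.
By a theorem of Vovk \cite{Vovk}, the two constants in their bound cannot be improved
together if they are to serve for every $N$. This does not give the worst loss for a given
$N$. Gravin, Peres and Sivan \cite{GPS} show that the regret $\sqrt{(T\ln N)/2}$ of tuned
Hedge is asymptotically attained for each even $N$. For most of the game their adversary
alternates between two teams of options.

Anagnostou and Lambrou \cite{AL} keep $\beta$ fixed and ask for the exact worst case under a
unit budget. Their detailed analysis concerns two options. It describes a transitional
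phase, at most one fractional correction, and then a binary rotation. For $N$ options they
give the rotation mentioned above. We use that rotation, but none of their lemmas.

Guo and Mu \cite{GM} prove that optimal pure play against Hedge is periodic, apart from
short segments at the ends of the game, in rational $2\times2$ zero-sum games without
dominant strategies. For general zero-sum games, Assos, Dagan and Daskalakis \cite{ADD} solve
the continuous-time problem and bound the additional gain in discrete time by $\eta T/2$.
Su and Vlatakis-Gkaragkounis \cite{SV} bound the gain that can be extracted from other
regularized learners. We know of no earlier exact solution for a non-integer budget $B>1$
with three or more options. Failure of periodic optimality is known in other problems, for
instance for products of matrices \cite{BM}, but our argument is unrelated to that one.

\subsection{New contributions}
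Let $\Lambda$ be the worst long-run loss per round. The argument of \cite{FS} and Jensen's
inequality give $\Lambda\le\lambda(\mu)$. Our results are the following.
\begin{enumerate}
\item If $\beta$ is not a perfect power in the field $\mathbb Q(\beta)$, then
$\Lambda=\lambda(\mu)$ exactly when $\mu$ is a Farey fraction of order $N$, that is, a
fraction with denominator at most $N$ (Theorem~\ref{thm:farey}). This covers every
transcendental $\beta$, as well as values such as $0.1$, $0.5$ and $0.8$. For one particular
algebraic $\beta$, denominator $20$ is attained with $19$ options.
\item For every $\beta$, every $1<B<2$ and all sufficiently large $N$, we find $\Lambda$
exactly (Theorem~\ref{thm:main}). With $q=\lfloor N/B\rfloor$, it is the linear
interpolation between $\lambda(1/(q+1))$ and $\lambda(1/q)$.
\item In the same range, unless $N/B$ is an integer, an eventually periodic adversary with
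period $P$ falls short by at least $c/P$ per round, where $c>0$ does not depend on $P$.
An optimal adversary alternates between two rotations in ever longer phases.
\item Interpolation between Farey fractions is not the answer in general. It fails for
fixed $N\ge4$ and $1<B<2$, with $N/B$ not an integer, when $\beta$ is small. It also fails
for infinitely many $N$ when $\beta$ is fixed and $B$ is large and irrational
(Section~\ref{sec:limits}).
\end{enumerate}
The main step is the upper bound in item 2. The number of options that carry appreciable
weight is an integer, and we show that changing it costs the adversary more than the change
can earn.

\section{The loss maximization problem}

\subsection{Problem formulation}
\begin{problem}
Given $N$, $B$, $\beta$ and the initial weights, let $L_{\max}(T)$ be the maximum of
$\sum_{t<T}R_t$ subject to \eqref{eq:budget} and \eqref{eq:hedge}. Find
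\[
\Lambda=\limsup_{T\to\infty}\frac{L_{\max}(T)}{T}.
\]
\end{problem}
In estimates for long games, the constants in $O(\cdot)$ may depend on the data of the
problem, but not on the length of the game or on the penalties. We write $x^+=\max(x,0)$,
and $\|x\|$ for the distance from $x$ to the nearest integer.

The initial weights do not affect $\Lambda$. Given $y_1,\dots,y_N\ge0$, the adversary can
multiply each $w_i$ by $\beta^{y_i}$ by spreading these penalties evenly over
$\lceil\max_i y_i/\mu\rceil$ rounds. We call this an \emph{adjustment}. In particular,
$O(\log T)$ rounds suffice to pass between two bet distributions whose entries are at least
$T^{-O(1)}$.

\subsection{An upper bound and its defect}
Put $\alpha=\eta^2\beta/(2(1-\beta))$. On $[0,1]$ we have
\begin{equation}\label{eq:curv}
2\alpha\le-\lambda''(x)\le 2\alpha/\beta,\qquad \lambda(x)-x\ge\alpha x(1-x).
\end{equation}
Define $m_t\in[0,1]$ by $\beta^{m_t}=\sum_i p_i^t\beta^{\ell_i^t}$, so that round $t$
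multiplies the total weight by $\beta^{m_t}$. This quantity is called the mix loss in
\cite{REGK}. Since $\lambda(m_t)=\sum_i p_i^t\lambda(\ell_i^t)$,
\begin{equation}\label{eq:f}
R_t=\lambda(m_t)-f_t,\qquad
f_t=\sum_i p_i^t\bigl(\lambda(\ell_i^t)-\ell_i^t\bigr)\ge0 .
\end{equation}
Thus $f_t$ is the price of using fractional penalties. Some option $i$ receives at most
$\mu T$ in $T$ rounds, so the final total weight is at least $w_i^0\beta^{\mu T}$. Hence
\begin{equation}\label{eq:mix}
\sum_{t<T}m_t\le\mu T+O(1).
\end{equation}

\begin{lemma}\label{lem:defect}
Let $y_t=\eta(m_t-\mu)$, and define the defect of round $t$ by
\[
d_t=f_t+\frac{\beta^\mu}{1-\beta}\bigl(e^{-y_t}-1+y_t\bigr)\ge0 .
\]
Then $\sum_{t<T}R_t\le T\lambda(\mu)-\sum_{t<T}d_t+O(1)$. In particular
$\Lambda\le\lambda(\mu)$.
\end{lemma}
\begin{proof}
By \eqref{eq:f}, $R_t=\lambda(\mu)+\lambda'(\mu)(m_t-\mu)-d_t$. Sum over $t$ and use
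\eqref{eq:mix}.
\end{proof}
A round has no defect exactly when $m_t=\mu$ and every option of positive weight receives a
binary penalty.

\section{Rotating schemes}

\subsection{Rotating the whole budget}\label{sec:whole}
Let $k=\lfloor B\rfloor$. The direct extension of the scheme in \cite{AL} rotates the vector
$(1,\dots,1,B-k,0,\dots,0)$, which starts with $k$ ones. Number its positions
$j=0,\dots,N-1$, and let every option advance cyclically by one position per round. Adjust
the weights so that position $j$ has weight
\[
v_j=\beta^{\min(j,B)-j\mu}.
\]
A round turns $v_j$ into $\beta^\mu v_{j+1}$, and $v_N=v_0=1$. Therefore $m_t=\mu$. Only
position $k$ can contribute to $f_t$, and its share of the bet is at most $v_k$. It follows
that
\begin{equation}\label{eq:whole}
\Lambda\ge\lambda(\mu)-\beta^{k(1-\mu)} .
\end{equation}

\begin{example}
Let $N=3$ and $B=3/2$. This rotation inflicts $(1+\sqrt\beta/2)/(1+2\sqrt\beta)$ per round,
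which is $0.5189$ for $\beta=0.8$. The adversary can instead make the third weight
negligible, keep it so with the spare half unit, and alternate a full penalty between the
other two options. The loss then approaches $1/(1+\sqrt\beta)=0.5279$, which is
$\lambda(\mu)$.~$\Box$
\end{example}

\subsection{Rotating over some of the options}
In the example one option is \emph{parked} at a negligible weight, where fractional
penalties cost almost nothing. The other options are \emph{active}. From now on $S_i(t)$
denotes the total penalty of option $i$ in the first $t$ rounds of a scheme.

\begin{lemma}\label{lem:park}
Consider a penalty sequence for $n\le N$ options such that $S_i(t)=\mu t+O(1)$ for each of
them, and the total penalty of each round lies in $[B-(N-n),B]$. Suppose that Hedge, run on
these options alone from suitable positive weights, loses at least $R$ in every round. Then
$L_{\max}(T)\ge RT-O(\log T)$.
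\end{lemma}
\begin{proof}
Adjust the weights, up to a common factor, to the required values on these $n$ options and
to $1/T$ on the others. Play the given sequence and split the rest of each round's budget
equally among the parked options. They also receive $\mu t+O(1)$ each in $t$ rounds, so
their share of the bet stays $O(1/T)$.
\end{proof}

For integers $0<a<q$, the \emph{rotation of speed $a/q$} uses options $i=0,\dots,q-1$, with
initial weights $v_i=\beta^{-i/q}$ and the classical balanced binary sequences
\begin{equation}\label{eq:rot}
S_i(t)=\left\lfloor\frac{at+i}{q}\right\rfloor .
\end{equation}
Here $\sum_iS_i(t)=at$, so each round has exactly $a$ unit penalties. Also
\[
v_i\beta^{S_i(t)}=\beta^{at/q}\,v_{(at+i)\bmod q}.
\]
Thus each round multiplies the total weight by $\beta^{a/q}$, and by \eqref{eq:f} it
inflicts the loss $\lambda(a/q)$. For $a=1$ and $q=N$ this is the rotation of \cite{AL}.

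\section{The budgets that attain the bound}

We say that $\beta$ is \emph{not a perfect power} if $\beta^{1/r}\notin\mathbb Q(\beta)$ for
every integer $r\ge2$. For rational $\beta$ this has its usual meaning. It holds for every
transcendental $\beta$, because the rational function $X$ is not an $r$th power.

\begin{theorem}\label{thm:farey}
Let $0<\beta<1$ and $0<B<N$.
\begin{enumerate}
\item[(a)] If $\mu$ is a fraction with denominator at most $N$, then $\Lambda=\lambda(\mu)$.
\item[(b)] If $\mu$ is irrational, then $\Lambda<\lambda(\mu)$.
\item[(c)] If $\beta$ is not a perfect power and $\mu$ is a fraction with reduced
denominator greater than $N$, then $\Lambda<\lambda(\mu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:park} applied to \eqref{eq:rot}.

Suppose now that $\Lambda=\lambda(\mu)$. By Lemma~\ref{lem:defect} there are arbitrarily
long games with arbitrarily small average defect. So for each $r$, some game contains $r$
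consecutive rounds with total defect at most $1/r$. Renumber these rounds from zero. Along a
subsequence of values of $r$, the starting distribution and each penalty vector converge.
The update and the defect are continuous, also at distributions with zero entries. In the
limit we obtain a distribution $(p_1,\dots,p_N)$ and an infinite penalty sequence with no
defect in any round. Consequently
\begin{equation}\label{eq:exact}
\sum_{i:\,p_i>0}p_i\beta^{S_i(t)}=\beta^{\mu t}\qquad(t=0,1,2,\dots),
\end{equation}
and all the exponents $S_i(t)$ on the left are integers.

For $p_i>0$, let $D_i$ consist of $0$ and all numbers $p_i\beta^j\le1$ with $j\in\mathbb Z$.
Each $D_i$ is compact and countable, and so is their sumset. Dividing \eqref{eq:exact} by
$\beta^{\lfloor\mu t\rfloor}$ shows that this sumset contains
$\beta^{\mu t-\lfloor\mu t\rfloor}$ for every $t$. If $\mu$ were irrational, these numbers
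would be dense in $[\beta,1]$, and the sumset would contain that interval. This proves (b).

Finally let $\mu=a/q$ in lowest terms, and let $\beta$ not be a perfect power. Put
$F=\mathbb Q(\beta)$ and $\gamma=\beta^{a/q}$. By \eqref{eq:exact}, all nonnegative powers
of $\gamma$ lie in the $F$-linear span of $p_1,\dots,p_N$. So $\gamma$ has degree $d\le N$
over $F$. The rest is the classical argument for the degree of a real radical. The minimal
polynomial of $\gamma$ divides $X^q-\beta^a$, so all its roots have modulus $\gamma$. Its
constant term is real, hence equal to $\pm\gamma^d$, and therefore $\beta^{ad/q}\in F$. If
$r$ is the reduced denominator of $ad/q$, B\'ezout's identity gives $\beta^{1/r}\in F$.
Hence $r=1$, so $q$ divides $d$ and $q\le N$. This proves (c).
\end{proof}

Part (c) is false without the condition on $\beta$.

\begin{example}\label{ex:plastic}
\emph{Denominator $20$ with $19$ options.} Let $z=1.3247\ldots$ satisfy $z^3=z+1$, and take
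$\beta=z^{-20}$, $N=19$ and $\mu=9/20$, so that $B=8.55$. The rotation of speed $9/20$ has
$20$ options with weights $z^i$. For $i=0,4,8,12,16$, replace the four options
$i,\dots,i+3$ by these three:
\[
\begin{array}{c|c}
\text{initial weight}&\text{cumulative penalty}\\ \hline
z^i&S_i-S_{i+2}+S_{i+3}\\
z^{i+1}&S_{i+1}-S_{i+2}+S_{i+3}\\
z^{i+2}+z^{i+3}&S_{i+2}
\end{array}
\]
At each time $S_0\le\dots\le S_{19}\le S_0+1$. So for $j\in\{i,i+1\}$ the number $S_{i+2}$
equals $S_j$ or $S_{i+3}$, and
\[
\beta^{S_j-S_{i+2}+S_{i+3}}=\beta^{S_j}-\beta^{S_{i+2}}+\beta^{S_{i+3}} .
\]
Together with $z^i+z^{i+1}=z^{i+3}$, this shows that the three new options always have the
same total weight as the four old ones. The new cumulative penalties lie between $S_i$ and
$S_{i+3}$. Their increments are binary, because $S_{i+3}(t)\le S_i(t+1)$ and
$S_{i+3}(t+1)\le S_i(t)+1$. Hence the $15$ new options inflict $\lambda(9/20)$ per round.

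At any time, at most one group of four has unequal values of $S_j$. Checking its three
possible patterns shows that the new cumulative penalties add up to $27t/4$ plus one of
$0$, $5/4$, $-1/2$, $-1/4$. Each round therefore has between $5$ and $8$ unit penalties.
These totals lie in $[B-4,B]$, so Lemma~\ref{lem:park} gives
$\Lambda=\lambda(9/20)$.~$\Box$
\end{example}

\section{The solution for budgets between one and two}\label{sec:main}

\subsection{The interpolation formula}
The only Farey fractions of order $N$ strictly between $1/N$ and $2/N$ are the reciprocals
of integers. Let $q=\lfloor N/B\rfloor$ and define $\theta\in(0,1]$ by
\[
\mu=\frac{\theta}{q}+\frac{1-\theta}{q+1}.
\]
Let $\chi$ be the affine function that agrees with $\lambda$ at $1/q$ and $1/(q+1)$. It is
strictly increasing.

\begin{theorem}\label{thm:main}
For every $0<\beta<1$ and $0<\delta\le1/4$ there is an $N_0$ such that the following holds
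whenever $N\ge N_0$ and $1+2\delta\le B\le2-2\delta$.
\begin{enumerate}
\item[(a)] We have $L_{\max}(T)=\Lambda T+O(\log T)$, where
\[
\Lambda=\chi(\mu)=\theta\,\frac{1-\beta^{1/q}}{1-\beta}
+(1-\theta)\,\frac{1-\beta^{1/(q+1)}}{1-\beta}.
\]
There is a single infinite penalty sequence whose average loss tends to $\Lambda$.
\item[(b)] If $N/B$ is not an integer, there is a constant $c=c(\beta,B,N)>0$ such that
every eventually periodic penalty sequence with period $P$ has long-run loss per round at
most $\Lambda-c/P$.
\end{enumerate}
\end{theorem}
We first give the adversary's algorithm, then the matching upper bound, and then the proof
of (b). We use throughout that $N/3\le q\le N-1$.

\subsection{The optimal adversarial algorithm}
Take $N$ so large that $q+2\le N$ and $1/q\le2\delta$. For an integer $\tau\ge2$, a
\emph{cycle} consists of four steps.
\begin{enumerate}
\item Adjust the weights so that, up to a common factor, the first $q+1$ options have the
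weights of the rotation of speed $1/(q+1)$ and all others have weight $1/\tau$.
\item Play this rotation for $\tau_1=\lceil(1-\theta)\tau\rceil$ rounds. Split the rest of
the budget equally among the last $N-q-1$ options.
\item In $O(\log\tau)$ rounds, give the first $q$ weights the proportions of the rotation of
speed $1/q$, and divide each other weight, relative to their sum, by at least $\tau$.
\item Play this second rotation for $\tau-\tau_1$ rounds. Give the penalty $1/q$ to option
$q+1$, and split the rest of the budget equally among the last $N-q-1$ options.
\end{enumerate}
If the current rotation has speed $\sigma$, each of the last $N-q-1$ options receives
\[
\frac{B-(q+1)\sigma}{N-q-1}=\sigma+\frac{N(\mu-\sigma)}{N-q-1}\in[0,1]
\]
per round. Relative to the rotating options, their weights therefore fall in step 2 and
rise in step 4. The rise does not exceed the fall, because
\[
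\tau_1\Bigl(\mu-\frac1{q+1}\Bigr)+(\tau-\tau_1)\Bigl(\mu-\frac1q\Bigr)
=\frac{\tau_1-(1-\theta)\tau}{q(q+1)}\in[0,1].
\]
In effect, the adversary stores budget in the parked options during the slower rotation and
spends it during the faster one.

In steps 2 and 4 the options outside the rotation hold a share $O(1/\tau)$ of the bet. These
steps therefore inflict at least $\tau\chi(\mu)-O(1)$. The two adjustments take
$O(\log\tau)$ rounds, so
\[
L_{\max}(T)\ge T\chi(\mu)-O(\log T).
\]
At the end of a cycle all shares are at least $\tau^{-O(1)}$. We may therefore play cycles
with $\tau=2,3,4,\dots$ in succession, still with $O(\log\tau)$ adjustment rounds each. Each
cycle is a vanishing fraction of the elapsed time, so the lower limit of the average loss of
this infinite sequence is at least $\chi(\mu)$.

\subsection{Counting the active options}
If $n$ active options share one unit of penalty per round, then $m_t$ averages $1/n$. To use
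this against an arbitrary adversary, we need a count of the active options that changes
gradually. In this subsection and the next, zero weights are allowed.

Fix $K\ge1$, to be chosen later in terms of $\beta$ alone. The \emph{depth} of option $i$ is
\[
x_i^t=\log_\beta(8Np_i^t)\in(-\infty,+\infty],\qquad\text{so that}\qquad
x_i^{t+1}=x_i^t+\ell_i^t-m_t .
\]
An option is \emph{heavy} if $x_i^t\le0$, that is, if $p_i^t\ge1/(8N)$. Let $\phi(x)$ be $1$
for $x\le2$, zero for $x\ge K+2$, and linear in between. Define
\[
\nu_t=\sum_i\phi(x_i^t),\qquad G_t=\#\{i:2<x_i^t<K+2\},\qquad Z_t=\sum_i(2-x_i^t)^+ .
\]
The count $\nu_t$ lies in $[0,N]$ and is an integer when $G_t=0$. Since
$(-x_i^t)^+\le8Np_i^t/\eta$,
\begin{equation}\label{eq:Z}
0\le Z_t\le(2+8/\eta)N .
\end{equation}

Call a round \emph{regular} if some heavy option $j$ receives more than $B/2$. There is at
most one such option. Define
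\[
E_t=\begin{cases}
\displaystyle 1-\ell_j^t+\sum_{i\ne j,\ x_i^t\le K+2}\ell_i^t&\text{in a regular round},\\
2&\text{otherwise}.
\end{cases}
\]
This measures how far the round is from a single unit penalty on a heavy option, when very
deep options are ignored. Since $B<2$, in both cases
\begin{equation}\label{eq:E}
\sum_{i:\,0<x_i^t\le K+2}\ell_i^t\le E_t,\qquad
\Bigl|1-\sum_{i:\,x_i^t\le2}\ell_i^t\Bigr|\le E_t .
\end{equation}

\begin{lemma}\label{lem:count}
Every penalty sequence satisfies
\begin{align}
\sum_{t<T}m_tG_t&\le\sum_{t<T}E_t+N(K+1),\label{eq:c1}\\
\sum_{t<T}|\nu_{t+1}-\nu_t|&\le\frac2K\sum_{t<T}E_t+N,\label{eq:c2}\\
|Z_{t+1}-Z_t-(\nu_tm_t-1)|&\le2E_t+m_tG_t .\label{eq:c3}
\end{align}
\end{lemma}
\begin{proof}
Consider an option whose depth moves from $x$ to $x+\ell-m$, where $\ell,m\in[0,1]$.

Let $\psi(x)=\min(\max(x,1),K+2)$. If $x\le0$ or $x>K+2$, then $\psi$ does not increase.
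Otherwise its increment is at most $\ell$, and it is at most $\ell-m$ if $2<x<K+2$. By
\eqref{eq:E}, the increment of $\sum_i\psi(x_i^t)$ is at most $E_t-m_tG_t$. This sum ranges
over an interval of length $N(K+1)$, which gives \eqref{eq:c1}.

The value of $\phi$ can decrease only if $0<x\le K+2$, and then by at most $\ell/K$. Hence
$\nu_t-\nu_{t+1}\le E_t/K$. The total increase of $\nu_t$ exceeds its total decrease by at
most $N$, which gives \eqref{eq:c2}.

If $x\le2$, the increment of $(2-x)^+$ is $m-\ell+(x+\ell-m-2)^+$. The last term lies in
$[0,\ell]$ and vanishes for $x\le0$. If $2<x<K+2$, the increment lies in $[0,m]$, as does
$m\phi(x)$. If $x\ge K+2$, the increment is zero. Summing over the options and using both
parts of \eqref{eq:E} gives \eqref{eq:c3}.
\end{proof}

\subsection{The upper bound}
Let $g=\chi-\lambda$. By \eqref{eq:f}, the loss of round $t$ is
\[
R_t=\chi(m_t)-g(m_t)-f_t .
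\]
The function $g$ is convex and vanishes at $1/(q+1)$ and $1/q$. It is negative between these
points, so single rounds can beat $\chi$. We must show that such gains do not accumulate.

Put $\kappa_+=g'(1/q)/q>0$ and $\kappa_-=g'(1/(q+1))/(q+1)<0$. The tangents at the two zeros
give
\begin{equation}\label{eq:tang}
g(m)\ge\kappa_+(qm-1),\qquad g(m)\ge\kappa_-\bigl((q+1)m-1\bigr).
\end{equation}
As $g'$ vanishes between the zeros, \eqref{eq:curv} shows that
\[
|\kappa_\pm|\le\frac{2\alpha}{\beta q^3}\le\bar\kappa:=\frac{54\alpha}{\beta N^3}.
\]
Let $\kappa(\nu)$ be $\kappa_+$ for $\nu\le q$, $\kappa_-$ for $\nu\ge q+1$, and linear in
between. Then $|\kappa|\le\bar\kappa$, and $\kappa$ has Lipschitz constant at most
$2\bar\kappa$.

\begin{lemma}\label{lem:round}
If $N$ is large enough in terms of $\beta$, $\delta$ and $K$, then in every round
\begin{equation}\label{eq:round}
g(m_t)+f_t\ge\kappa(\nu_t)(\nu_tm_t-1)-\bar\kappa\,m_tG_t+\frac{\alpha}{16N^2}E_t .
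\end{equation}
\end{lemma}
\begin{proof}
We drop the index $t$. First we claim that
\begin{equation}\label{eq:tang2}
g(m)\ge\kappa(\nu)(\nu m-1)-\bar\kappa\,mG .
\end{equation}
For $\nu\le q$ and for $\nu\ge q+1$ this follows from \eqref{eq:tang} and the signs of
$\kappa_\pm$. If $q<\nu<q+1$, then $G\ge1$. Replacing $q$ and $q+1$ by $\nu$ changes the
right sides of \eqref{eq:tang} by at most $\bar\kappa m$, and a convex combination of the
resulting inequalities gives \eqref{eq:tang2}. There are now three cases.

\emph{The round is regular.} Here $\ell_j>B/2\ge\delta$, and $1-\ell_i\ge1-B/2\ge\delta$ for
$i\ne j$. Every option counted in $E$ has $p_i\ge\beta^{K+2}/(8N)$. By \eqref{eq:curv},
\[
f\ge\frac{\alpha\delta\beta^{K+2}}{8N}E\ge\frac{\alpha}{16N^2}E
\]
for large $N$. Add \eqref{eq:tang2}.

\emph{The round is not regular and $m>1/(2N)$.} Every heavy option has $1-\ell_i\ge\delta$,
so by \eqref{eq:curv} the heavy options contribute at most $f/(\alpha\delta)$ to $R$. The
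others contribute at most $B/(8N)<1/(4N)$. Thus
\[
\frac1{2N}<m\le\lambda(m)=R+f\le\frac1{4N}+\Bigl(1+\frac1{\alpha\delta}\Bigr)f .
\]
For large $N$ this gives $f\ge\alpha/(8N^2)=\alpha E/(16N^2)$. Again add \eqref{eq:tang2}.

\emph{The round is not regular and $m\le1/(2N)$.} The error formula for linear
interpolation gives
\[
g(m)\ge\alpha\Bigl(\frac1q-m\Bigr)\Bigl(\frac1{q+1}-m\Bigr)\ge\frac{\alpha}{4N^2}.
\]
Since $0\le\nu m\le1/2$, the right side of \eqref{eq:round} is at most
$\bar\kappa+\alpha/(8N^2)$. This is at most $\alpha/(4N^2)$ for large $N$.
\end{proof}

Write $\mathcal E=\sum_{t<T}E_t$. Summing \eqref{eq:round}, and using \eqref{eq:c3} and then
\eqref{eq:c1}, we obtain
\[
\sum_{t<T}\bigl(g(m_t)+f_t\bigr)\ge\sum_{t<T}\kappa(\nu_t)(Z_{t+1}-Z_t)
+\Bigl(\frac{\alpha}{16N^2}-4\bar\kappa\Bigr)\mathcal E-O(1).
\]
Summation by parts, with \eqref{eq:Z} and \eqref{eq:c2}, gives
\[
\Bigl|\sum_{t<T}\kappa(\nu_t)(Z_{t+1}-Z_t)\Bigr|
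\le(2+8/\eta)N\cdot2\bar\kappa\cdot\frac{2\mathcal E}{K}+O(1)
=\frac{216(2+8/\eta)}{\beta K}\cdot\frac{\alpha\mathcal E}{N^2}+O(1).
\]
Choose $K$ so that the first fraction on the right is at most $1/64$. This choice does not
involve $N$. Then take $N$ large enough for Lemma~\ref{lem:round} and for
$4\bar\kappa\le\alpha/(64N^2)$. The result is
\begin{equation}\label{eq:final}
\sum_{t<T}R_t\le\sum_{t<T}\chi(m_t)-\frac{\alpha}{32N^2}\sum_{t<T}E_t+O(1).
\end{equation}
For positive initial weights, \eqref{eq:mix} now yields $L_{\max}(T)\le T\chi(\mu)+O(1)$,
because $\chi$ is affine and increasing. This completes the proof of
Theorem~\ref{thm:main}(a).~$\Box$

\subsection{Periodic penalties are not optimal}
We prove Theorem~\ref{thm:main}(b), so now $1/(q+1)<\mu<1/q$. Consider a sequence that
eventually has period $P$. Let $\sigma P$ be the smallest total penalty of an option in one
period. Then $\sigma\le\mu$. The shares of all options with a larger total tend to zero.
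Hence the bets approach a $P$-periodic trajectory of Hedge with the same long-run loss, on
which the $m_t$ add up to $\sigma P$ per period.

Apply Lemma~\ref{lem:count} and \eqref{eq:final} to many periods of this trajectory, and
divide by their number. Let sums now run over one period, and put $\mathcal E=\sum E_t$. We
find that the loss per round is at most
\begin{equation}\label{eq:per}
\chi(\sigma)-\frac{\alpha\mathcal E}{32N^2P},
\end{equation}
and that
\[
\sum m_tG_t\le\mathcal E,\qquad \sum|\nu_{t+1}-\nu_t|\le2\mathcal E,\qquad
\Bigl|\sum(\nu_tm_t-1)\Bigr|\le3\mathcal E .
\]
Let $\mu'$ be the midpoint of $1/(q+1)$ and $\mu$. If $\sigma\le\mu'$, then \eqref{eq:per}
is at most $\chi(\mu')$, which is below $\Lambda$ by a positive constant.

Suppose that $\mu'<\sigma\le\mu$. Every integer $n$ then satisfies
\[
|n\sigma-1|\ge\varepsilon:=\min\{1-q\mu,\ (q+1)\mu'-1\}>0 .
\]
If $G_t\ge1$ in every round, then $\mathcal E\ge\sigma P\ge\mu'$. Otherwise $\nu_t$ equals
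an integer $n$ in some round, and $|\nu_t-n|\le2\mathcal E$ in all rounds. Then
\[
\varepsilon P\le\Bigl|\sum(nm_t-1)\Bigr|\le3\mathcal E+2\mathcal E\sigma P\le5\mathcal EP .
\]
In both cases $\mathcal E\ge\min(\mu',\varepsilon/5)$. Since $\chi(\sigma)\le\Lambda$, the
claim follows from \eqref{eq:per}.~$\Box$

\medskip
The dependence on $P$ is correct up to a logarithm. Repeating one fixed cycle of the
algorithm, padded with rounds without penalties, gives $\Lambda-O((\log P)/P)$ for every
large $P$.

\section{The limits of the interpolation formula}\label{sec:limits}
Theorems~\ref{thm:farey} and \ref{thm:main} might suggest that $\Lambda$ always
interpolates $\lambda$ between consecutive Farey fractions of order $N$. We give two
regimes in which it is larger.

\subsection{Games with a small $\beta$}
When $N$ is fixed and $\beta\to0$, the rotation of Section~\ref{sec:whole} has a defect of
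the best possible order.

\begin{theorem}\label{thm:small}
Fix $N$ and $1<B<N-2$ such that $\mu$ is not a fraction with denominator at most $N$. There
is a constant $c>0$ such that for all sufficiently small $\beta$
\[
c\,\beta^{\lfloor B\rfloor(1-\mu)}\le\lambda(\mu)-\Lambda\le\beta^{\lfloor B\rfloor(1-\mu)} .
\]
\end{theorem}
\begin{proof}
The second inequality is \eqref{eq:whole}. Let $k=\lfloor B\rfloor$. By
Lemma~\ref{lem:defect} it suffices to show that any $N$ consecutive rounds have total defect
at least a constant times $\beta^{k(1-\mu)}$.

We have $\mu<(k+1)/(k+3)\le k/(k+1)$, so $\mu\le k(1-\mu)$. If $|y_t|\ge1$ in one of the
rounds, then $d_t\ge\beta^\mu/e$ and we are done. Assume that all $|y_t|<1$.

The $N$ rounds involve $N+1$ bet distributions, counting the one after the last round. Some
option $i$ has the largest share in two of them. Number the times so that these are $0$ and
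$r\le N$. For $t\le r$,
\begin{equation}\label{eq:leader}
p_i^t=p_i^0\,\beta^{S_i(t)-t\mu}\,e^{y_0+\dots+y_{t-1}} .
\end{equation}
Let $\varepsilon=\frac12\min_{1\le j\le N}\|j\mu\|$, so that $0<\varepsilon<\mu$. Both
$p_i^0$ and $p_i^r$ lie in $[1/N,1]$. Hence $|S_i(r)-r\mu|\le(N+\ln N)/\eta\le\varepsilon$
for small $\beta$. It follows that $\|S_i(r)\|\ge\varepsilon$ and
$S_i(r)\le B+\varepsilon\le k+1-\varepsilon$.

There is therefore a first $s<r$ with $\sum_{t\le s}\|\ell_i^t\|\ge\varepsilon$. For
$t\le s$ we have $\|S_i(t)\|<\varepsilon$ and $S_i(t)\le k+1-\varepsilon$. So
$S_i(t)\le\min(t,k+\mu)$, which implies $S_i(t)-t\mu\le k(1-\mu)$. By \eqref{eq:leader},
$p_i^t\ge e^{-N}\beta^{k(1-\mu)}/N$. For $\beta\le1/9$ we have $\lambda(1/2)\ge3/4$, and
concavity gives $\lambda(x)-x\ge\|x\|/2$ on $[0,1]$. Thus
\[
\sum_{t\le s}f_t\ge\frac{\varepsilon e^{-N}}{2N}\,\beta^{k(1-\mu)} .\qedhere
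\]
\end{proof}

Now fix $N\ge4$ and $1<B<2$, with $N/B$ not an integer. As $\beta\to0$, the difference
$\lambda(\mu)-\chi(\mu)$ is asymptotic to $(1-\theta)\beta^{1/(q+1)}$. This is much larger
than $\beta^{1-\mu}$, because $1/(q+1)<\mu<1/2$. So $\Lambda>\chi(\mu)$ for small $\beta$,
and $N_0$ in Theorem~\ref{thm:main} must depend on $\beta$.

\subsection{Games with a large budget}
With many unit penalties per round, the adversary can select options whose weights add up to
the ideal amount with great accuracy. The construction is in Appendix~\ref{app}.

\begin{theorem}\label{thm:large}
For every $0<\beta<1$ and every integer $r\ge1$ there is a $B_0$ such that, for each fixed
$B\ge B_0$, we have $\lambda(B/N)-\Lambda=O(N^{-r})$ as $N\to\infty$.
\end{theorem}

Take $r=5$ and an irrational $B\ge\max(B_0,1)$. For infinitely many $N$ the fractional part
of $N/B$ lies in $[1/(8B),1/(4B)]$. For these $N$, every fraction $a/n$ with $n\le N$ and
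$1\le a\le2B$ satisfies
\[
\Bigl|\mu-\frac an\Bigr|\ge\frac{B}{N^2}\Bigl\|\frac{aN}{B}\Bigr\|\ge\frac1{8N^2}.
\]
The other Farey fractions are at distance at least $\mu$. By \eqref{eq:curv}, interpolation
falls short of $\lambda(\mu)$ by at least $\alpha/(64N^4)$. It is therefore smaller than
$\Lambda$ for infinitely many $N$.

\section{Conclusions}
The rotation formula of \cite{AL} extends to every budget for which $B/N$ is a Farey
fraction of order $N$. If $\beta$ is not a perfect power, it extends to no other. For
budgets between one and two and sufficiently many options, the worst adversary is still
built from rotations. However, unless $N/B$ is an integer, it combines two of them, and no
bounded period comes arbitrarily close to its loss.

Several cases remain open. Our proof gives a very large $N_0$, and we have not determined
the true threshold. We do not have the exact value of $\Lambda$ for $B>2$ away from the
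Farey fractions, nor the smallest budget at which interpolation fails for large $N$. When
$\beta$ is a perfect power, Example~\ref{ex:plastic} shows that further fractions can attain
the bound, and we have not classified them.

\appendix
\section{Appendix: proof of Theorem~\ref{thm:large}}\label{app}
All active options will receive binary penalties. By the weight of an option at time $t$ we
mean here the rescaled weight $w_i^t\beta^{-\mu t}$. Fix the following constants, which
depend only on $\beta$:
\[
\rho=\beta^{2/3}-\beta^{3/4},\quad \Delta=2(\beta^{1/3}-\beta^{2/3}),\quad
M>\frac{4\eta}{\rho},\quad A_1=\frac{2}{\beta\Delta},\quad
c=\frac{\beta}{16\lambda'(0)}\le\frac1{16}.
\]
Let $B\ge B_0=(M+4)\max(2r,\,4A_1/c)$, and take $N$ large. Put
\[
n=\lceil M/\mu\rceil,\qquad n_0=\lfloor cN\rfloor,\qquad
A_{s+1}=\frac{2\eta}{n\Delta}A_s\le\frac{A_s}2,\qquad
\varepsilon=\frac{A_r\eta}{n}=O(N^{-r}).
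\]
Then $rn\le N/2$ and $2nA_1+1\le n_0/2$. We use $r$ layers of $n$ options for fine
corrections, and a pool of $n_0$ options for coarse ones.

\paragraph{The layers.}
An option of layer $s$ has \emph{position} $x$ if its weight is $A_s\beta^x$. The initial
positions are $0,1/n,\dots,(n-1)/n$. A round changes $x$ to $x+\ell-\mu$, so modulo one the
positions always form a shifted grid of mesh $1/n$.

In each round and each layer we give a \emph{forced} penalty to every option with $x<\mu$.
There are at most $M+2$ of them. We also give \emph{free} penalties to two options with
$\mu\le x<1$. All positions then stay in $[0,2)$. Call a grid point in $[0,1)$ vacant if its
option is in $[1,2)$. Such an option received a free penalty within the last $1/\mu$ rounds,
so at most $2/\mu\le2n/M$ points of a layer are vacant.

We claim that for any $y\in[2\beta^{2/3},2\beta^{1/3}]$ the two free options can be chosen
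with total weight within $A_s\eta/n$ of $A_sy$. For $v\in[\beta^{3/4},\beta^{1/4}]$, let
$x(v)$ be a grid point nearest to $\log_\beta v$. It lies in $[\mu,1)$, and
$|\beta^{x(v)}-v|\le\eta/(2n)$. The set of $v$ with $x(v)$ vacant has measure at most
$2\eta/M<\rho/2$. For $h\in[\rho/2,\rho]$ both numbers $y/2\pm h$ lie in
$[\beta^{3/4},\beta^{1/4}]$. So there is such an $h$ for which neither of the points
$x(y/2\pm h)$ is vacant. They are distinct, because $\rho>\eta/n$. This proves the claim.

Layer $s$ thus covers an interval of length $A_s\Delta$, with error at most
$A_{s+1}\Delta/2$. Choose the layers in order, each time reserving the midpoints of the
intervals of the later layers. Every layer can then absorb the error of the preceding one.
Together the free penalties can match, to within $\varepsilon$, any total weight in a fixed
interval $J\subset[0,4A_1]$ of length $A_1\Delta=2/\beta$.

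\paragraph{The pool.}
The pool options start with weight one and are penalized in cyclic order. Their weights
therefore differ by a factor of at most $1/\beta$. Let $U_t$ be the total weight of all
active options, so that $n_0\le U_0\le3n_0/2$. We maintain
\begin{equation}\label{eq:U}
|U_t-U_0|\le\varepsilon/\beta .
\end{equation}
The layers have total weight in $[0,2nA_1]$. So \eqref{eq:U} puts the total weight of the
pool in $[n_0/2,3n_0/2]$, and each pool weight in $[\beta/2,2/\beta]$.

If the penalized active options have total weight $H_t$, then
$U_{t+1}=\beta^{-\mu}(U_t-(1-\beta)H_t)$. The value of $H_t$ that would give $U_{t+1}=U_0$ is
\[
H_t^*=\frac{U_t-\beta^\mu U_0}{1-\beta}=\lambda(\mu)U_0+O(\varepsilon).
\]
Since $\mu\le\lambda(\mu)\le\lambda'(0)\mu$, we have $cB/2\le H_t^*\le\beta B/8$ for large
$N$. The forced options have total weight at most $2A_1(M+2)$. After subtracting it from
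$H_t^*$, at least $4A_1$ remains. Penalize further options from the pool, in cyclic order,
until the remainder lies in $J$. No step can jump over $J$, and at most $B/4$ options are
needed. Then match the remainder with the free penalties. This gives
$|H_t-H_t^*|\le\varepsilon$, and \eqref{eq:U} holds at time $t+1$.

\paragraph{The budget and the loss.}
A round uses at most $B/4+r(M+4)\le B$ unit penalties. The number of parked options is
$N-n_0-rn\ge N/4\ge B$. Every active weight stays between two positive bounds that do not
depend on $t$, so $S_i(t)=\mu t+O(1)$. The loss of Hedge on the active options alone is
\[
H_t/U_t\ge\lambda(\mu)-O(\varepsilon),
\]
with a constant that depends only on $\beta$. Lemma~\ref{lem:park} now gives
$\Lambda\ge\lambda(\mu)-O(N^{-r})$.~$\Box$

\end{document}
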